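# A Necessary and Sufficient Condition for the Order Optimality of Quasi-Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the quasi-optimality criterion for linear inverse problems with a Gaussian prior and Gaussian noise. If the variance grows geometrically along the regularization parameters, then all near-minimizers of the criterion are order optimal in probability if and only if the prior satisfies two inequalities which do not involve the noise level. For (iterated) Tikhonov regularization of regular problems, the same inequalities give the tail bound $C\exp(-c\log^2t)$ for the ratio of the attained error to the best error for the given data. This bound is sharp. It covers severely ill-posed problems with logarithmic rates.

AMS classification scheme numbers: 65J22, 62G05, 60E15

## 1. Introduction

Let $A$ be a compact operator on a Hilbert space, and suppose that $x$ is to be recovered from
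$$y^\delta=Ax+\delta\xi$$
with unknown noise level $\delta$. A regularization method offers candidates $x_1^\delta,x_2^\delta,\dots$, and the quasi-optimality criterion [1] selects the index which minimizes $\|x_{n+1}^\delta-x_n^\delta\|$. By Bakushinskii's theorem [2], such a rule cannot converge in the worst case.

Bauer [3] proposed to judge the rule under a Gaussian prior. His Theorem 5.1 states that the minimizer of the *expected* functional is order optimal for spectral cut-off, provided that the variance grows and the bias decays geometrically. The same statement for the observed functional is his Conjecture 5.1. Bauer and Reiß [4] proved it for moments below a threshold depending on the cut-off blocks. Bauer and Kindermann [5] treated Tikhonov regularization, again with geometric bounds on both error terms.

A second approach imposes a Muckenhoupt condition on each realization of the noise and, for optimal order, a regularity condition on $x$ [6, 7]. For Gaussian noise with polynomially decaying variances, this noise condition fails almost surely when the singular values decay exponentially [8]. For a different rule, Jahn [9] compares with the best error for the given data, with high probability, in the polynomial case.

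These works give sufficient conditions. We keep Bauer's assumption on the variance, which concerns the method and the noise, and determine exactly what is needed of the prior.

- Theorem 4.1 gives a necessary and sufficient condition for general ordered filters.
- Theorem 4.4 shows that, for Tikhonov regularization, order optimality in probability already forces all moments of the pathwise inefficiency to be bounded uniformly in $\delta$.
- Section 5 shows that the condition contains the geometric case of [3, 4]. It also covers exponentially ill-posed problems with finitely smooth solutions, where no choice of parameters makes both error terms geometric.
- Section 6 shows that our tail bound and our moment range for spectral cut-off are sharp.

Without geometric bias, arbitrarily many indices compete for the minimum, and the union bound of [4] is no longer adequate. We replace it by a concentration inequality for minima of quadratic forms which does not depend on the number of forms.

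## 2. Prior Assumptions

### 2.1. Operator

Let $Au_k=\sigma(k)u_k$ for an orthonormal basis $\{u_k\}_{k\ge1}$, where $\sigma(k)>0$ decreases to $0$.

### 2.2. Solution and Noise

As in [3], the coefficients
$$\langle x,u_k\rangle\sim\mathcal N(0,\gamma(k)^2),\qquad \langle\xi,u_k\rangle\sim\mathcal N(0,\varepsilon(k)^2)$$
are all independent, with $\gamma,\varepsilon>0$ and $\sum_k\gamma(k)^2<\infty$. We put $\tau=\varepsilon/\sigma$. Neither $\gamma$ nor $\varepsilon$ has to be monotone.

**Definition 2.1 (Regularity)** *A positive sequence $w$ is $L$-regular if $L^{-1}\le w(k+1)/w(k)\le L$ for all $k$. The problem is regular if $\sigma,\gamma,\varepsilon$ are $L$-regular for some $L$.*

Regularity follows from the standing assumptions of [3]. We use it only where stated.

### 2.3. Regularization

For $n\ge1$ let
$$x_n^\delta=\sum_k h_n(k)\,\sigma(k)^{-1}\langle y^\delta,u_k\rangle u_k,\qquad x_n=x_n^0,$$
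where $0\le h_n\le h_{n+1}\le1$, $h_n\ne h_{n+1}$, and $h_n(k)\to1$ for each $k$. The main examples are:

- Spectral cut-off: $h_n(k)=\mathbf 1\{k\le l(n)\}$, with $l$ strictly increasing.
- Tikhonov regularization of order $\nu\in\mathbb N$: $h_n(k)=1-(1+\sigma(k)^2/q^n)^{-\nu}$, with $0<q<1$.

We fix a positive weight $\chi(n)$, the classical choice being $\chi=1$, and put
$$B(n)=\sum_k(1-h_n(k))^2\gamma(k)^2,\qquad V(n)=\sum_kh_n(k)^2\tau(k)^2,\qquad W(n)=\chi(n)^2V(n).$$
Throughout we assume that $0<V(n)<\infty$ and that, for some $1<c_0\le C_0$,
$$c_0\le\frac{V(n+1)}{V(n)}\le C_0,\qquad c_0\le\frac{W(n+1)}{W(n)}\le C_0,\qquad B(n)\le C_0B(n+1).\tag{1}$$
Thus $B$ may decay arbitrarily slowly. The norms $\|A^s\cdot\|$ considered in [3] are covered by replacing $\gamma,\varepsilon$ with $\sigma^s\gamma,\sigma^s\varepsilon$.

## 3. First Considerations

The constants $c,C$ and those in $\lesssim,\asymp$ may depend on the sequences fixed above. They never depend on $\delta$, on indices, or on the deviation parameters $s,t$.

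### 3.1. Abbreviations

The error, the oracle risk and the quasi-optimality functional are
$$e_n=\|x_n^\delta-x\|,\qquad R(\delta)=\min_n\mathbb Ee_n^2,\qquad D(n)=\chi(n)^2\|x_{n+1}^\delta-x_n^\delta\|^2 .$$
Let $d_n=h_{n+1}-h_n$, and let $Z_k$ be $\langle y^\delta,u_k\rangle$ divided by its standard deviation. The $Z_k$ are independent standard normal variables, and $D(n)=S(n)+\delta^2N(n)$ with
$$S(n)=\chi(n)^2\sum_kd_n(k)^2\gamma(k)^2Z_k^2,\qquad N(n)=\chi(n)^2\sum_kd_n(k)^2\tau(k)^2Z_k^2 .$$
The decisive quantities are
$$\Phi(n)=\mathbb E\min_{j\le n}S(j)=\mathbb E\min_{j\le n}\chi(j)^2\|x_{j+1}-x_j\|^2,\qquad \delta_n^2=\frac{\Phi(n)}{W(n)} .$$
They do not depend on $\delta$. The sequence $\Phi$ is positive and nonincreasing, and $\delta_n$ decreases to $0$.

### 3.2. Expectations

The triangle inequality and (1) give, with $c_1=(\sqrt{c_0}-1)^2$,
$$c_1W(n)\le\mathbb EN(n)\le C_0W(n).\tag{2}$$
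Since $\mathbb Ee_n^2=B(n)+\delta^2V(n)$, monotonicity gives $R(\delta)\ge\min\{B(n),\delta^2V(n)\}$ for every $n$. Moreover $\Phi(n)\le\mathbb ES(n)\le\chi(n)^2B(n)$, so that $\delta_n^2V(n)\le B(n)$. Hence
$$\delta^2V(n)\le R(\delta)\quad\text{for }\delta\le\delta_n,\qquad R(\delta_n)\le2B(n).\tag{3}$$

### 3.3. Minima of Quadratic Forms

The next proof compares a random sequence with the minimum of independent copies. This device is known from reliability theory [10] and from the threshold theorem of Bollobás and Thomason [11]. Related moment comparisons for minima appear in [12].

**Lemma 3.1** *Let $M=\min_{w}\sum_kw(k)Z_k^2$, where $w$ runs through a finite family of nonzero, nonnegative, summable sequences.*

*(a) We have $\mathbb P(M>\mathbb EM/7)>1/2$, and $\mathbb P(M>t\,\mathbb EM)\le2e^{-\sqrt t/3}$ for $t>0$.*

*(b) Suppose that the supports are covered by disjoint groups of between $r$ and $2r$ indices, and that $w(k)\le\Lambda w(k')$ for all $w$ whenever $k,k'$ lie in one group. Then*
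$$\mathbb P\Big(M\le\frac{\theta\,\mathbb EM}{200\,r\Lambda}\Big)\le8\theta^{r/2},\qquad0<\theta\le1 .$$

*(c) If every $w$ is $L$-regular, then $\mathbb P(M\le\mathbb EM/t)\le Ce^{-c\log^2t}$ for $t\ge1$, where $c,C>0$ depend only on $L$.*

**Proof**
Let $Y$ be a sequence of independent nonnegative variables, and let $Y^{[j]}$ be the coordinatewise minimum of $j$ independent copies. If $f$ is nondecreasing in each coordinate, then
$$\mathbb P(f(Y^{[j]})>s)\le\mathbb P(f(Y)>s)^j.\tag{4}$$
This remains true if $Y^{[j]}$ is replaced by a sequence with independent, stochastically smaller coordinates.

(a) Take $Y_k=Z_k^2$. The function $u\mapsto\log\mathbb P(|Z_k|>u)$ is concave on $[0,\infty)$ and vanishes at $0$. Hence $Y_k/j^2$ is stochastically smaller than $Y_k^{[j]}$, and (4) gives
$$\mathbb P(M>j^2s)\le\mathbb P(M>s)^j.$$
If $\mathbb P(M>s)\le1/2$, it follows that $\mathbb EM\le s\sum_{j\ge0}(2j+1)2^{-j}=6s$. This proves the first claim. For the second, take $s=2\mathbb EM$ and $j=\lfloor\sqrt{t/2}\rfloor$, and use Markov's inequality.

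(b) Let $G_i$ be the groups, and put
$$Y_i=\sum_{k\in G_i}Z_k^2,\qquad Y_i'=\min\{Y_i,1\},\qquad f(y)=\min_w\sum_iy_i\min_{k\in G_i}w(k).$$
Then $f(Y)\le M\le\Lambda f(Y)$. Since $\mathbb E[Y_i\mid Y_i\ge1]\le2r/\mathbb P(Z_1^2\ge1)\le7r$, we have $\mathbb E[Y_i\mid Y']\le7rY_i'$. As $f$ is a minimum of linear functions,
$$\mathbb E[f(Y)\mid Y']\le7rf(Y').$$
Thus $f(Y)\le28rf(Y')$ with probability at least $3/4$. Together with (a), this gives
$$\mathbb P(f(Y')>s_0)\ge1/4,\qquad s_0=\mathbb EM/(200r\Lambda).$$

We may assume $\theta^{r/2}<1/8$. Put $j=\lfloor\theta^{-r/2}/2\rfloor\ge\theta^{-r/2}/4$. The form of the chi-square density shows that
$$\mathbb P(Y_i\le\theta u)\le e^{1/2}\theta^{r/2}\,\mathbb P(Y_i\le u),\qquad 0<u<1.$$
Hence $\mathbb P(Y_i^{[j]}\le\theta u)\le\mathbb P(Y_i'\le u)$ for $u<1$. For $u\ge1$ the right side equals one. So $\theta Y_i'$ is stochastically smaller than $Y_i^{[j]}$, and (4) yields
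$$1/4\le\mathbb P(f(\theta Y')>\theta s_0)\le\mathbb P(M>\theta s_0)^j .$$
Therefore $\mathbb P(M\le\theta s_0)\le1-4^{-1/j}\le2/j\le8\theta^{r/2}$.

(c) For $t\ge200e^3L$ let $r=\lfloor\log t/\log(200e^3L)\rfloor$. Apply (b) to consecutive groups of $r$ indices, with $\Lambda=L^r$ and $\theta=e^{-2r}$. Since $\theta/(200r\Lambda)\ge1/t$, the probability is at most $8e^{-r^2}$. Smaller $t$ are absorbed in $C$. ∎

### 3.4. Probabilities

From now on, $\omega(t)$ denotes one of the functions $t^{-r/2}$ or $e^{-c\log^2t}$ on $[1,\infty)$. Each satisfies $\sum_{i\ge0}\omega(c_0^it)\lesssim\omega(t)$.

A family of variables $M$ *has lower tail $\omega$* if $\mathbb P(M\le\mathbb EM/t)\lesssim\omega(t)$ uniformly over the family. By Lemma 3.1(b) with singleton groups, the hypotheses of the next two lemmas always hold with $\omega(t)=t^{-1/2}$.

**Lemma 3.2 (The functional)** *Let the variables $\min_{j\le n}S(j)$ and $N(n)$ have lower tail $\omega$. Then for $t\ge1$*
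$$\mathbb E\min_{j\le n}D(j)\lesssim\Phi(n)+\delta^2W(n),\tag{5}$$
$$\mathbb P\Big(\min_{j\le n}D(j)\le\Phi(n)/t\Big)\lesssim\omega(t),\tag{6}$$
$$\mathbb P\Big(\inf_{j\ge n}D(j)<c_1\delta^2W(n)/t\Big)\lesssim\omega(t).\tag{7}$$
*In particular, $D(n)\to\infty$ almost surely for each $\delta>0$.*

**Proof**
We have
$$\min_{j\le n}S(j)\le\min_{j\le n}D(j)\le\min_{j\le n}S(j)+\delta^2\sum_{j\le n}N(j).$$
With (1) and (2), this gives (5) and (6). Since $D\ge\delta^2N$, the probability in (7) is $\lesssim\sum_i\omega(c_0^it)$. Finally, (7) with $t=W(n)^{1/2}$ shows that the monotone sequence $\inf_{j\ge n}D(j)$ tends to infinity in probability, hence almost surely. ∎

**Lemma 3.3 (The best error)** *Let the variables $e_n^2$ and $\|x_n-x\|^2$ have lower tail $\omega$. Let $J=\{1,\dots,m\}$ or $J=\mathbb N$, and put $\rho=\min_{n\in J}\mathbb Ee_n^2$. Then*
$$\mathbb P\Big(\inf_{n\in J}e_n^2<\rho/t\Big)\lesssim\omega(t/8)\log t,\qquad t\ge8 .$$

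**Proof**
We split $J$ into two parts.

*Case 1: $\delta^2V(n)\le\rho/t^2$.* If such indices exist, let $n_0$ be the largest. Then $B(n_0)\ge\rho/2$. Since the filters are ordered, all $n\le n_0$ satisfy
$$e_n\ge\|x_{n_0}-x\|-\|x_{n_0}^\delta-x_{n_0}\|.$$
The first term exceeds $2\sqrt{\rho/t}$ except with probability $\lesssim\omega(t/8)$. By Lemma 3.1(a), the second is at most $\sqrt{\rho/t}$ except with probability at most $2e^{-\sqrt t/3}\lesssim\omega(t/8)$.

*Case 2: $\delta^2V(n)>\rho/t^2$.* Each index satisfies $\mathbb P(e_n^2<\rho/t)\lesssim\omega(t\,\mathbb Ee_n^2/\rho)\le\omega(t)$. By (1), only $O(\log t)$ of these indices have $\delta^2V(n)\le\rho$. The others contribute $\lesssim\sum_i\omega(c_0^it)$. ∎

## 4. Quasi-Optimality

### 4.1. Optimality Criteria

For $K\ge1$ define the near-minimizers, their worst error, and the inefficiency by
$$Q_K=\{n:D(n)\le K\min_jD(j)\},\qquad\hat e_K=\max_{n\in Q_K}e_n,\qquad I_K=\frac{\hat e_K}{\inf_ne_n}.$$
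These are well defined by Lemmas 3.2 and 3.3. The usual rule is $K=1$.

The set $Q_K$ consists of the indices which minimize the functional for some weight $\tilde\chi$ with $\chi^2\le\tilde\chi^2\le K\chi^2$. Admitting every $K$ therefore asks that optimality survive bounded changes of the weight.

**Definition 4.1 (Prior criterion)** *There is a constant $C_1$ such that*
$$B(m)\le C_1B(n)\quad\text{whenever }m\le n\text{ and }\Phi(m)\le2\Phi(n),\tag{P1}$$
$$B(n)\le C_1R(\delta_n)\quad\text{for all }n.\tag{P2}$$

Condition (P1) says that the bias cannot fall far unless the minimum of the noise-free functional falls too. Condition (P2) says that the bias has reached the oracle level once the noise hides this minimum.

**Definition 4.2 (Probability criterion)** *For every $K$, $\ \sup_{\delta>0}\mathbb P(I_K>t)\to0$ as $t\to\infty$.*

**Definition 4.3 (Norm criterion)** *For every $K$, $\ \sup_{\delta>0}\mathbb E\hat e_K^2/R(\delta)<\infty$.*

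For $K=1$ this is the inequality of [3, Conjecture 5.1]. Indeed, by (1), restricting spectral cut-off to the levels $l(n)$ changes the oracle risk by at most a constant factor.

**Definition 4.4 (Tail criteria)** *The polynomial tail criterion holds if, for every $K$, there are $c,C>0$ with $\mathbb P(I_K>t)\le Ct^{-c}$ for all $\delta>0$ and $t\ge1$. The log-normal tail criterion is the same statement with the bound $Ce^{-c\log^2t}$.*

### 4.2. Results for general filters

**Theorem 4.1** *Under assumption (1),*
$$\begin{array}{ccccc}
&&\textit{Norm criterion}&&\\
&&\Downarrow&&\\
\textit{Probability criterion}&\Leftrightarrow&\textit{Prior criterion}&\Leftrightarrow&\textit{Polynomial tail criterion.}
\end{array}$$

The polynomial tail criterion clearly implies the probability criterion. The next two lemmas give the remaining implications.

**Lemma 4.2 (Prior criterion ⇒ Polynomial tail criterion)** *Assume the prior criterion. Then there is $a\ge1$ such that for $m\le n$*
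$$\frac{B(m)}{B(n)}\lesssim\Big(\frac{\Phi(m)}{\Phi(n)}\Big)^a,\qquad\frac{V(n)}{V(m)}\lesssim\Big(\frac{W(n)}{W(m)}\Big)^a.\tag{8}$$
*For any such $a$, any $\omega$ as in Lemma 3.2, and all $K,s,t\ge1$,*
$$\mathbb P\big(\hat e_K^2>Cs(Kst)^aR(\delta)\big)\lesssim\omega(t)+e^{-\sqrt s/3}.\tag{9}$$
*In particular, the polynomial tail criterion holds.*

**Proof**
The second part of (8) follows from (1). For the first, we show by induction on $i\ge1$ that $\Phi(m)\le2^i\Phi(n)$ implies $B(m)\le(C_0C_1)^iB(n)$. If $\Phi(m)\le2\Phi(n)$, use (P1). Otherwise let $m'\le n$ be the first index with $\Phi(m')<\Phi(m)/2$. Then
$$B(m)\le C_1B(m'-1)\le C_0C_1B(m'),\qquad\Phi(m')\le2^{i-1}\Phi(n),$$
which completes the induction.

Now let $v$ be the first index with $\delta_v\le\delta$, and put $\rho=\delta^2W(v)\ge\Phi(v)$. We claim that
$$B(v)\lesssim R(\delta),\qquad\delta^2V(v)\lesssim R(\delta),\qquad\rho\le C_0\Phi(v-1)\ \text{ if }v>1.\tag{10}$$
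The first bound follows from (P2), because $R$ is nondecreasing. The second is immediate for $v=1$. For $v>1$ we have $\delta<\delta_{v-1}$, so the second and third bounds follow from (1) and (3).

By (5) and Lemma 3.1(a), there is $C\ge1$ such that, except with probability at most $2e^{-\sqrt s/3}$,
$$D(n)\le\lambda:=CKs\rho\qquad\text{for all }n\in Q_K.$$
Define the deterministic indices
$$n_-=\min\{n:\Phi(n)\le t\lambda\}\le v,\qquad n_+=\min\{n\ge v:c_1\delta^2W(n)>t\lambda\}.$$
By (6) and (7), we have $D(n)>\lambda$ for all $n<n_-$ and all $n\ge n_+$, except with probability $\lesssim\omega(t)$. Outside these exceptional events, $Q_K\subset[n_-,n_+]$. Since the filters are ordered, we then have
$$\hat e_K^2\le2\|x_{n_-}-x\|^2+2\|x_{n_+}^\delta-x_{n_+}\|^2.\tag{11}$$

Minimality of $n_+$ gives $W(n_+)\lesssim Kst\,W(v)$. Hence $\delta^2V(n_+)\lesssim(Kst)^aR(\delta)$ by (8) and (10).

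If $n_-=v$, then $B(n_-)\lesssim R(\delta)$. If $n_-<v$, then $\Phi(n_-)\lesssim Kst\,\Phi(v-1)$ by (10), and so
$$B(n_-)\lesssim(Kst)^aB(v-1)\lesssim(Kst)^aR(\delta).$$
Applying Lemma 3.1(a) to both terms in (11) proves (9).

Finally, take $s=t\ge8$ and use Lemma 3.3 with $J=\mathbb N$. For every $\omega$ admissible in both Lemmas 3.2 and 3.3,
$$\mathbb P\big(I_K^2>CK^at^{2a+2}\big)\lesssim\omega(t/8)\log t.\tag{12}$$
The choice $\omega(t)=t^{-1/2}$ gives the polynomial tail criterion. ∎

**Lemma 4.3 (Probability or norm criterion ⇒ Prior criterion)** *Either of these two criteria implies (P1) and (P2).*

**Proof**
Since $\mathbb E\inf_ne_n^2\le R(\delta)$, either criterion implies that $\hat e_K^2/R(\delta)$ is bounded in probability, uniformly in $\delta$, for each $K$.

Let $m\le n$ with $\Phi(m)\le2\Phi(n)$. Choose $\delta=\delta_n$, so that $\delta^2W(n)=\Phi(n)$. There are constants $0<c'<C'$, independent of $m$ and $n$, such that each of the events
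$$\min_jD(j)\ge c'\Phi(n),\qquad\min_{j\le m}D(j)\le C'\Phi(n)\tag{13}$$
has probability at least $0.9$. For the first event use (6) and (7). For the second use (5) and Markov's inequality.

Fix $K=C'/c'$. On the intersection of the two events, $Q_K$ contains an index $j\le m$. By Lemma 3.3 and boundedness in probability, each of the events
$$\min_{j\le m}e_j^2\ge c''B(m),\qquad\hat e_K^2\le C''R(\delta_n)\tag{14}$$
also has probability at least $0.9$, for suitable uniform constants. The four events have a common point, so by (3)
$$B(m)\lesssim R(\delta_n)\le2B(n).$$
This is (P1), and the case $m=n$ gives (P2). ∎

### 4.3. Results for Tikhonov regularization

**Theorem 4.4** *For Tikhonov regularization of any order, applied to a regular problem satisfying (1),*
$$\begin{array}{ccccc}
&&\textit{Norm criterion}&&\\
&&\Updownarrow&&\\
\textit{Probability criterion}&\Leftrightarrow&\textit{Prior criterion}&\Leftrightarrow&\textit{Log-normal tail criterion.}
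\end{array}$$
*In particular, under the prior criterion the minimizer $n^*$ of $D$ satisfies*
$$\sup_{\delta>0}\ \mathbb E\left(\frac{\|x_{n^*}^\delta-x\|}{\inf_n\|x_n^\delta-x\|}\right)^{p}<\infty\qquad\text{for every }p>0 .$$

**Proof**
The three quantities below are positive continuous functions of $z=\sigma(k)^2/q^n$. Their behavior at $0$ and $\infty$ shows that
$$h_n(k)\asymp\min\{z,1\},\qquad1-h_n(k)\asymp\min\{1,z^{-\nu}\},\qquad d_n(k)\asymp\min\{z,z^{-\nu}\}.\tag{15}$$
They are therefore regular in $k$, uniformly in $n$. Products and positive linear combinations preserve regularity. So the weights of the Gaussian forms $S(n)$, $N(n)$, $e_n^2$ and $\|x_n-x\|^2$ are $L'$-regular, with $L'$ independent of $n$ and $\delta$.

By Lemma 3.1(c), we may take $\omega(t)=e^{-c\log^2t}$ in Lemmas 3.2 and 3.3. Under the prior criterion, (12) now gives the log-normal tail criterion, and (9) with $s=t$ gives the norm criterion. The remaining implications follow from Theorem 4.1. ∎

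### 4.4. Considerations

For spectral cut-off with bounded blocks, necessity does not require near-minimizers.

**Corollary 4.5** *For spectral cut-off with $\bar r=\sup_n(l(n+1)-l(n))<\infty$, the prior criterion holds if and only if $I_1$ is bounded in probability uniformly in $\delta$.*

**Proof**
Only necessity remains, and we modify the proof of Lemma 4.3. The $D(j)$ are now independent. Scaling the Gaussian density gives $\mathbb P(D(j)\le\theta s)\ge\theta^{\bar r/2}\,\mathbb P(D(j)\le s)$ for $0<\theta\le1$. With $\theta=c'/(2C')$, the bound for the second event in (13) yields
$$\mathbb P\Big(\min_{j\le m}D(j)\le c'\Phi(n)/2\Big)\ge1-\exp(-0.9\,\theta^{\bar r/2}).$$
Independently, $\min_{j>m}D(j)\ge c'\Phi(n)$ with probability at least $0.9$. So the exact minimizer is at most $m$ with probability at least some fixed $p_0>0$. Choose the constants in (14) for $K=1$ so that each event fails with probability at most $p_0/3$, and conclude as before. ∎

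## 5. Particular Priors

### 5.1. Geometric bias

In our notation, [3, Theorem 5.1] and [4] assume (1) together with
$$B(n)\ge c_0B(n+1),\qquad\chi(n)^2B(n)\ge c_0\,\chi(n+1)^2B(n+1),\tag{16}$$
where $c_0>1$ is decreased if necessary.

**Corollary 5.1** *Condition (16) implies the prior criterion. Suppose in addition that the problem is regular, that $\chi=1$, and that the method is spectral cut-off with $l(n+1)-l(n)\ge r$. Then*
$$\mathbb E\hat e_K^{\,p}\le C_{K,p}\,R(\delta)^{p/2}\qquad\text{for all }0<p<r .$$

**Proof**
The triangle inequality gives
$$\mathbb ES(n)\ge\chi(n)^2\big(\sqrt{B(n)}-\sqrt{B(n+1)}\big)^2\gtrsim\chi(n)^2B(n).$$
By Lemma 3.1(b) and (16),
$$\mathbb P\Big(\min_{j\le n}S(j)\le\eta\chi(n)^2B(n)\Big)\lesssim\sum_{i\ge0}(\eta c_0^{-i})^{1/2}\lesssim\sqrt\eta .$$
Hence $\Phi(n)\asymp\chi(n)^2B(n)$. Thus $\Phi(m)\le2\Phi(n)$ forces $n-m$ to be bounded, which gives (P1). Also $B(n)\asymp\delta_n^2V(n)\le R(\delta_n)$, which is (P2).

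For the second claim, divide each block into consecutive groups of between $r$ and $2r$ indices. Lemma 3.1(b) then allows $\omega(t)=t^{-r/2}$ in Lemma 3.2. Since $\Phi\asymp B$ and $W=V$, we can take $a=1$ in (8). With $s=t^\eta$, inequality (9) becomes
$$\mathbb P\big(\hat e_K^2>CKt^{1+2\eta}R(\delta)\big)\le C_\eta t^{-r/2}.$$
Choose $\eta>0$ with $p(1+2\eta)<r$ and integrate. ∎

**Remark**
The threshold in [4, Theorem 3.4], where regularity is not assumed, is an effective dimension multiplied by a factor at most one. That dimension is at most the shortest block length. Theorem 6.1 shows that the full range $p<r$ obtained here is exact.

### 5.2. Polynomial and exponential behavior

**Theorem 5.2** *Consider Tikhonov regularization of any order, with $\chi=1$ and $\varepsilon(k)\asymp k^\beta$. Suppose that*

- *$\sigma(k)\asymp e^{-bk}$ with $b>0$, or $\sigma(k)\asymp k^{-b}$ with $b>|\beta+\frac12|$;*
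- *$\gamma(k)\asymp e^{-\mu k}$ with $\mu>0$, or $\gamma(k)\asymp k^{-\mu}$ with $\mu>\frac12$.*

*In all four combinations, (1) and all criteria of Theorem 4.4 hold.*

**Proof**
The problem is regular. By (15), $V$ is finite, $V(n+1)\lesssim V(n)$, and $B(n)\lesssim B(n+1)$.

Let $k_n$ be the first $k$ with $\sigma(k)^2\le q^n$. Put $J_n=\{k_n\}$ for exponential $\sigma$, and $J_n=\{k_n,\dots,2k_n\}$ for polynomial $\sigma$. By (15), we have $d_n\asymp1$ on $J_n$, $d_n\asymp h_n$ for $k\ge k_n$, and $d_n\asymp1-h_n$ for $k<k_n$. In every case $\sum_{k<k_n}\tau(k)^2\lesssim\sum_{k\in J_n}\tau(k)^2$. Therefore
$$V(n)\lesssim\sum_kd_n(k)^2\tau(k)^2\le V(n+1)-V(n),$$
which proves (1).

*Case 1: $\sigma$ is polynomial or $\gamma$ is exponential.* Here $\sum_{k\ge k_n}\gamma(k)^2\lesssim\sum_{k\in J_n}\gamma(k)^2$. Hence
$$B(n)\lesssim\sum_kd_n(k)^2\gamma(k)^2\le B(n)-B(n+1),$$
and Corollary 5.1 applies.

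*Case 2: $\sigma(k)\asymp e^{-bk}$ and $\gamma(k)\asymp k^{-\mu}$.* Now $k_n\asymp n$, the increments of $k_n$ are bounded, and $B(n)\asymp n^{1-2\mu}$. Moreover $d_n(k)^2\asymp g(k-k_n)$, where $g(i)=\min\{e^{-4bi},e^{4b\nu i}\}$. Put
$$T(i)=\sum_kg(k-i)k^{-2\mu}Z_k^2,\qquad\Psi(m)=\mathbb E\min_{1\le i\le m}T(i).$$
Since $T(i+1)\asymp T(i)$ for every realization, $\Phi(n)\asymp\Psi(k_n)$. We claim that
$$\Psi(m+h)\lesssim(m/h)^{2\mu}\,\Psi(m),\qquad h\ge m.\tag{17}$$

For $i\le m$, let $U_i$ be the part of $T(i+h)$ with $k\notin(h,h+2m]$. Then
$$T(i+h)\le(2m/h)^{2\mu}T'(i)+U_i,\qquad T'(i)=\sum_{k\le2m}g(k-i)k^{-2\mu}Z_{k+h}^2.$$
Summing the two geometric tails gives $\mathbb EU_i\lesssim h^{-2\mu}e^{-4bi}$. Let $i^*$ minimize $T'(i)$ over $i\le m$. It is independent of the $U_i$. With suitable constants, each of the following has probability at least $0.9$:

- $T'(i^*)\le10\Psi(m)$, because $\mathbb ET'(i^*)\le\Psi(m)$.
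- $U_{i^*}\lesssim h^{-2\mu}e^{-4bi^*}$, by Markov's inequality conditionally on $i^*$.
- $e^{-4bi}\lesssim T'(i)$ for all $i\le m$, because $T'(i)\ge i^{-2\mu}Z_{i+h}^2$ and $\sum_i\mathbb P(Z_1^2<\eta\, i^{2\mu}e^{-4bi})\lesssim\sqrt\eta$.

So $\min_{i\le m+h}T(i)\lesssim(m/h)^{2\mu}\Psi(m)$ with probability at least $0.7$. By Lemma 3.1(a), the same minimum exceeds $\Psi(m+h)/7$ with probability above $1/2$. This proves (17).

By (17), $\Phi(m)\le2\Phi(n)$ forces $n\lesssim m$, which gives (P1).

For (P2), note that $\Psi(m)\ge m^{-2\mu}\,\mathbb E\min_{i\le m}Z_i^2\gtrsim m^{-2\mu-2}$. If $j\le2n$, then $B(j)\gtrsim B(n)$. If $j>2n$, then $\delta_n^2V(j)\ge c_0^n\Phi(n)\gtrsim1\gtrsim B(n)$. Hence $R(\delta_n)\gtrsim B(n)$. ∎

**Remark**
In Case 2 we have $R(\delta)\asymp(\log\frac1\delta)^{1-2\mu}$ as $\delta\to0$. Here $V$ grows geometrically and $B$ decays polynomially, so no subsequence of parameters satisfies both (1) and (16).

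### 5.3. A prior which fails

The expectation and the minimum in $\Phi$ cannot be interchanged. In the following example the averaged rule of [3] is order optimal, while the actual rule is not.

Take spectral cut-off with $l(n)=n$, $\chi=\varepsilon=1$ and $\sigma(k)=2^{-k}$. For $i\ge0$ and $1\le j\le2^i$ put
$$\gamma(2^{i+1}-j)^2=a_i\,j,\qquad a_i=2^{-i(i+1)/2}.$$
Then $1\le\gamma(k)^2/\gamma(k+1)^2\le2$, and (1) holds. Summation gives
$$B(n)\asymp a_i(j^2+2^i)\qquad\text{for }n+1=2^{i+1}-j.\tag{18}$$

The oracle index $v$ is the first $n$ with $\gamma(n+1)\le\delta\tau(n+1)$. Let $m$ minimize $\mathbb ED(n)=\gamma(n+1)^2+\delta^2\tau(n+1)^2$. Comparison with $\mathbb ED(v)$ gives $m\le v$ and $\gamma(m+1)^2\le9\gamma(v+1)^2$. Apart from finitely many pairs, $m+1$ and $v+1$ therefore lie in the same or in adjacent dyadic intervals. In both cases (18) gives $B(m)\lesssim B(v)$. So the averaged rule is order optimal.

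On the other hand, put $H(n)=\sum_{k=2}^{n+1}1/\gamma(k)$. The bounds $1-u\le\mathbb P(|Z_1|>u)\le e^{-u/2}$ give
$$1-uH(n)\le\mathbb P\Big(\min_{j\le n}S(j)>u^2\Big)\le e^{-uH(n)/2}.$$
Hence $\Phi(n)\asymp H(n)^{-2}$, as is known from [13]. Between $j=2^{i-1}$ and $j=1$, the sum $H$ changes by a bounded factor, while $B$ falls by a factor of order $2^i$. So (8) fails, and with it the prior criterion. By Corollary 4.5, even the exact minimizer of $D$ is not order optimal in probability.

## 6. Sharpness

**Theorem 6.1** *Let $\sigma(k)^2=\gamma(k)^2=q^k$, $\chi=\varepsilon=1$, and $\delta=q^m$ with $m\in\mathbb N$.*

*(a) For Tikhonov regularization of order one, there are $C,t_0$ independent of $m$ such that $\mathbb P(I_1>t)\ge e^{-C\log^2t}$ for $t\ge t_0$.*

*(b) For spectral cut-off with $l(n)=rn$, we have $\mathbb E\hat e_1^{\,r}=\infty$.*

Both examples are regular and satisfy (1) and (16).

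**Proof**
We use $\gamma(k)^2+\delta^2\tau(k)^2\asymp q^{m-|k-m|}$.

(a) By (15),
$$D(n)\asymp q^m\sum_kq^{2|k-n|-|k-m|}Z_k^2.$$
For a large integer $j$, let $F$ be the event that $Z_k^2\le q^{6j}$ for $m+2j\le k\le m+10j$. Then $\mathbb P(F)\ge e^{-Cj^2}$. Conditionally on $F$, and with suitable constants, each of the following has probability at least $0.9$:

- $D(m+4j)\lesssim q^{m+2j}$. Indeed, the indices before, inside and after the window each contribute $O(q^{m+2j})$ to the conditional mean.
- $D(n)\gtrsim q^m$ for all $n\le m+j$. Here $D(n)\gtrsim q^{m-|n-m|}Z_n^2$, these $Z_n$ are independent of $F$, and $\sum_n\mathbb P(Z_n^2\le\eta q^{|n-m|})\lesssim\sqrt\eta$.
- $e_n\gtrsim q^{(m-j)/2}$ for all $n\ge m+j$. For $k=m+j$ we have $h_n(k)\ge\frac12$, so $e_n\ge\frac12\delta|\langle\xi,u_k\rangle|/\sigma(k)-|\langle x,u_k\rangle|$. These two terms are independent of $F$ and have scales $q^{(m-j)/2}$ and $q^{(m+j)/2}$.
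- $e_m^2\lesssim q^m$. The $k$th error coefficient is a multiple of $Z_k$ plus a centered variable independent of the whole sequence $Z$. Hence $\mathbb E[e_m^2\mid F]\le\mathbb Ee_m^2\lesssim q^m$.

For large $j$, the first two events place the minimizer beyond $m+j$. The last two then give $I_1\gtrsim q^{-j/2}$. All this happens with probability at least $0.6\,e^{-Cj^2}$, which proves (a).

(b) Now $D(n)\asymp q^{m-|rn-m|}Y_n$, where the $Y_n$ are independent chi-square variables with $r$ degrees of freedom. Fix $\eta>0$ such that $\sum_n\mathbb P(D(n)\le\eta q^m)\le1/4$. For $rn>m$, let $F_n$ be the event
$$D(n)\le\eta q^m,\qquad D(j)>\eta q^m\ \text{ for all }j\ne n,\qquad|\langle\xi,u_{rn}\rangle|\ge1/2 .$$
The last two requirements hold together with probability above $1/3$, independently of the first. Thus $\mathbb P(F_n)\gtrsim q^{(rn-m)r/2}$.

On $F_n$ the minimizer is $n$, and $e_n^2\ge q^{2m-rn}/4$. The events $F_n$ are disjoint, so
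$$\mathbb E\hat e_1^{\,r}\gtrsim\sum_{n>m/r}q^{mr/2}=\infty.\qquad∎$$

## 7. Conclusion

Geometric decay of the bias is not needed for quasi-optimality. Under (1), conditions (P1) and (P2) describe exactly when all near-minimizers are order optimal in probability. For Tikhonov regularization of regular problems they give a sharp log-normal tail bound, also in the severely ill-posed case. For spectral cut-off with $\chi=1$, Bauer's conjecture holds when all blocks have length at least three, and it can fail for lengths one and two.

The growth assumption (1) and the diagonal Gaussian model remain hypotheses. For the exact minimizer with one fixed weight, we have proved sufficiency for all filters, but necessity only for spectral cut-off with bounded blocks.

## References

[1] Tikhonov A, Arsenin V. Solutions of Ill-Posed Problems. New York: Wiley; 1977.

[2] Bakushinskii A. Remarks on choosing a regularization parameter using the quasi-optimality and ratio criterion. USSR Comput Math Math Phys 1984;24(4):181–182.

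[3] Bauer F. Some considerations concerning regularization and parameter choice algorithms. Preprint 2006-20, Institut für Numerische und Angewandte Mathematik, Universität Göttingen; 2006.

[4] Bauer F, Reiß M. Regularization independent of the noise level: an analysis of quasi-optimality. Inverse Problems 2008;24:055009. Numbering as in arXiv:0710.1045.

[5] Bauer F, Kindermann S. The quasi-optimality criterion for classical inverse problems. Inverse Problems 2008;24:035002.

[6] Kindermann S, Neubauer A. On the convergence of the quasioptimality criterion for (iterated) Tikhonov regularization. Inverse Probl Imaging 2008;2:291–299.

[7] Kindermann S. Convergence analysis of minimization-based noise level-free parameter choice rules for linear ill-posed problems. Electron Trans Numer Anal 2011;38:233–257.

[8] Kindermann S, Pereverzyev S Jr, Pilipenko A. The quasi-optimality criterion in the linear functional strategy. arXiv:1709.09444.

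[9] Jahn T. Noise level free regularisation of general linear inverse problems under unconstrained white noise. arXiv:2207.05997.

[10] Birnbaum Z, Esary J, Marshall A. A stochastic characterization of wear-out for components and systems. Ann Math Statist 1966;37:816–825.

[11] Bollobás B, Thomason A. Threshold functions. Combinatorica 1987;7:35–38.

[12] Hitczenko P, Kwapień S, Li W, Schechtman G, Schlumprecht T, Zinn J. Hypercontractivity and comparison of moments of iterated maxima and minima of independent random variables. Electron J Probab 1998;3, no. 2.

[13] Gordon Y, Litvak A, Schütt C, Werner E. On the minimum of several random variables. Proc Amer Math Soc 2006;134:3665–3675.
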